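# The no-slip inviscid limit of the 2D implicit Euler scheme for $\delta t\gg\nu$ under a fourth moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit Euler scheme for the 2D Navier–Stokes system in a smooth bounded domain with no-slip walls, when the viscosity $\nu$ and the time step $\delta t$ go to zero with $\delta t/\nu\to\infty$. Space is not discretized, the data are smooth and of any size, and the steps need not be uniquely solvable. We prove that the discrete solutions converge in the energy norm to the solution of the Euler equations, provided an averaged fourth moment of the velocity near the wall is $o(\log(\delta t/\nu))$. Bounded velocities are therefore enough. No condition on the solutions is needed if the scheme contains a taming term acting only above a fixed large speed. Without taming, a truncated form of the moment condition is necessary and sufficient; we do not prove that it always holds. For the Navier–Stokes system itself, we deduce that uniformly bounded 2D flows converge to the Euler flow if and only if they do not oscillate on the time scale $\nu$ in Kato's layers.

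**Mathematics Subject Classification** 35Q30 · 65M12 · 76D10

## 1 Introduction–motivation

Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with $C^\infty$ boundary $\Gamma$, and let $T>0$. We write $\mathcal V$ for the divergence-free fields of $C_c^\infty(\Omega)^2$, and $\mathbf H$, $\mathbf V$ for its closures in $L^2$ and $H^1$. The scalar product and the norm of $L^2$ are $(\cdot,\cdot)$ and $\|\cdot\|_2$. We set $d(x)=\operatorname{dist}(x,\Gamma)$ and $\Omega_r=\{x\in\Omega:\ d(x)<r\}$.

Given $u_0\in\mathbf H\cap C^\infty(\overline\Omega)^2$ and $F\in C^\infty(\overline\Omega\times[0,T])^2$, we consider the Navier–Stokes system
$$
u_t-\nu\Delta u+u\cdot\nabla u+\nabla p=F,\quad \nabla\cdot u=0,\quad u|_\Gamma=0,\quad u(0)=u_0 .\tag{1}
$$
For $\delta t=T/N$, $t_n=n\delta t$ and $\alpha=1/\delta t$, the implicit Euler scheme starts from $y^0=u_0$ and looks for $y^{n+1}\in\mathbf V$ such that
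$$
\alpha(y^{n+1}-y^n)-\nu\Delta y^{n+1}+y^{n+1}\cdot\nabla y^{n+1}+\nabla\pi^{n+1}=f^n:=\alpha\int_{t_n}^{t_{n+1}}F\,dt.\tag{2}
$$
Each step has at least one solution [18]. Lemoine and Münch [13] solve (2) by the least-squares method of [4]. Their analysis of the scheme requires the data to be smaller than a power of $\nu$, whereas their computations are aimed at small $\nu$. This leads to the question addressed here: for fixed data, what do the solutions of (2) approximate when $\nu$ and $\delta t$ are both small?

The natural candidate is the smooth solution $U$ of the Euler equations with data $(u_0,F)$, tangent to $\Gamma$ (see [10]). For (1), convergence to $U$ is a classical open problem. It is known for analytic data [17] and for vorticity initially supported away from the wall [14], in the half-plane and for short times. For general data, [20] bounds the possible separation from $U$ in a channel, but the bound does not vanish with $\nu$. We refer to [5, 15] for simulations.

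Kato [11] proved that convergence holds if and only if the dissipation in $\Omega_\nu$ goes to zero. Later criteria require the vanishing near the wall of tangential derivatives [21] or of the kinetic energy density [12]. A uniform bound on the velocity is not known to suffice. It is combined with an equicontinuity assumption at the wall in [6, 8], and it is used away from the wall in [2]. For the steady equation with a zero order term, the inviscid limit in the whole plane is treated in [7].

The difficulty persists for (2). When $\delta t\gg\nu$, the first term of (2) is negligible at the length scale $\nu$, while convection and viscosity have the same order there. The scheme does not damp stationary structures of that size, and nothing in the energy estimate prevents them from exerting a finite friction on the wall.

Our first objective is to exclude such structures unless they involve large velocities. Let $y$ be the piecewise constant interpolant of any solution of (2), and set
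$$
\Lambda:=\log\frac{\delta t}{\nu},\qquad \mathcal M:=\frac1\Lambda\int_0^T\!\!\int_{\Omega_{\delta t}}\frac{|y|^4}{d+\nu}\,dx\,dt .\tag{3}
$$
Thus $\mathcal M$ is an average of $|y|^4$ over the distances to the wall between $\nu$ and $\delta t$, and $\mathcal M\le C\sup|y|^4$. For $\delta t\ge16\nu$ small enough, we prove
$$
\max_n\|y^n-U(t_n)\|_2^2+\nu\int_0^T\|\nabla y\|_2^2\le C\,\delta t^2+C\Big(\frac{1+\mathcal M}{\Lambda}\Big)^{1/6},\tag{4}
$$
where $C$ depends only on $\Omega,T,u_0,F$. In contrast with the criteria above, no quantity is assumed to vanish at the wall, and $\mathcal M$ may even diverge. We know of no earlier result of this type for (2). Our second objective is to turn the moment condition into a necessary and sufficient one, for (2) and for (1).

The paper is organized as follows. In Sect. 2 we localize the energy balance of a steady flow to the streamlines close to that of the wall. This gains a logarithm over the energy estimate and gives a Liouville theorem in the half-plane. In Sect. 3 we prove (4), allowing inexact least-squares solves (Theorem 1). We deduce that a tamed scheme converges whenever $\delta t\to0$ and $\delta t/\nu\to\infty$, with no assumption on its solutions (Theorem 2). We then characterize convergence for the untamed scheme in the same regime (Theorem 3). Section 4 treats the system (1) (Theorem 4), and Sect. 5 states what remains open.

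## 2 Analysis of the wall layer for a steady Navier–Stokes equation

### 2.1 Technical preliminary results

We fix $\ell_0\in(0,1]$ such that the normal coordinates are smooth on the closure of $\Omega_{\ell_0}$. The letter $C$ denotes constants depending at most on $\Omega,T,u_0,F$. We write $\nabla^\perp=(-\partial_2,\partial_1)$ and treat two geometries together.

- *Domain case.* The wall is $\Gamma$, $S_r:=\Omega_r$ with $r\le\ell_0$, and $y\in\mathbf V$.
- *Half-plane case.* The wall is $\{x_2=0\}$, $d:=x_2$ and $S_r:=(-r,r)\times(0,r)$. The field $y$ is divergence free, belongs to $H^1(S_r)$ for all $r$ and vanishes on the wall.

In both cases $y=\nabla^\perp\varphi$ in $S_r$, where the stream function $\varphi\in H^2(S_r)$ vanishes on the wall. Integration along the normals gives, for $p\in\{1,2\}$ and $g$ vanishing on the wall,
$$
\|g\|_{L^p(S_r)}\le Cr\|\nabla g\|_{L^p(S_r)}.\tag{5}
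$$
For $\ell>0$, with $2\ell\le\ell_0$ in the domain case, we set
$$
X_\ell:=\int_{S_{2\ell}}(1+|y|^2)|\nabla y| .
$$

**Lemma 1.** *For all $\delta>0$,*
$$
\int_{S_\ell\cap\{|\varphi|<2\delta\}}\big(|y|^2+|y|^4\big)\le C\delta X_\ell .
$$

*Proof.* Let $\tilde\eta$ be a smooth cutoff equal to $1$ on $S_\ell$ and to $0$ outside $S_{2\ell}$, with $0\le\tilde\eta\le1$ and $|\nabla\tilde\eta|\le C/\ell$. Let $\theta(s)=\max(-2\delta,\min(s,2\delta))$. Since $\theta(\varphi)$ vanishes on the wall, we have for $p\in\{2,4\}$
$$
\int\tilde\eta\,\theta'(\varphi)|\nabla\varphi|^p=-\int\theta(\varphi)\,\nabla\cdot\big(\tilde\eta|\nabla\varphi|^{p-2}\nabla\varphi\big)\le C\delta\int_{S_{2\ell}}\Big(|y|^{p-2}|\nabla y|+\frac{|y|^{p-1}}{\ell}\Big).
$$
We conclude by applying (5) in $L^1$ to $|y|^{p-1}$. □

We now assume that $y$ solves the steady equation
$$
\nu(\nabla y,\nabla w)+(y\cdot\nabla y+by,w)=(h,w)-\nu(\nabla v,\nabla w)\tag{6}
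$$
for all $w=\nabla^\perp\zeta$ with $\zeta\in H^2_0(S_{2\ell})$. Here $b\ge0$, and $b$, $h$, $\nabla v$ are square integrable. In Sect. 3, $h$ will contain the discrete time derivative, $v$ will be the least-squares corrector and $b$ the taming coefficient.

**Lemma 2.** *Let $\ell\ge\nu$, $\delta:=\sqrt{\nu\ell}$ and $\kappa:=\sqrt{\nu/\ell}$. Any solution of (6) satisfies*
$$
\nu\int_{S_{\ell/2}\cap\{|\varphi|\le\delta\}}|\nabla y|^2\le C\Big(\kappa X_\ell+\kappa\int_{S_\ell}b|y|+\ell\int_{S_\ell}|h|^2+\nu\int_{S_\ell}|\nabla v|^2+\kappa^2\frac{|S_\ell|}{\ell}\Big).\tag{7}
$$

*Proof.* Note that $\kappa=\delta/\ell=\nu/\delta\le1$. Let $\eta$ be a smooth cutoff equal to $1$ on $S_{\ell/2}$ and to $0$ outside $S_\ell$, with $0\le\eta\le1$ and $|\nabla^j\eta|\le C\ell^{-j}$ for $j=1,2$. Fix $\chi_0\in C_c^\infty(-2,2)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $[-1,1]$, and set
$$
G(s):=\int_0^s\chi_0(r/\delta)^2\,dr,\qquad\chi:=\chi_0(\varphi/\delta).
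$$
Then $|G|\le2\delta$, $G'(\varphi)=\chi^2$ and $|G''(\varphi)|\le C\chi/\delta$. Since $y\in L^4(S_{2\ell})$ and $\varphi,\nabla\varphi$ vanish on the wall, $\eta G(\varphi)$ belongs to $H^2_0(S_{2\ell})$. We take in (6)
$$
w:=\nabla^\perp\big(\eta G(\varphi)\big)=\eta\chi^2y+G(\varphi)\nabla^\perp\eta .
$$
It suffices to bound $J:=\nu\int\eta\chi^2|\nabla y|^2$.

*Viscous terms.* We have $\nabla w=\eta\chi^2\nabla y+A$, where $A$ vanishes outside $S_\ell$ and
$$
|A|\le C\Big(\frac{\eta\chi|y|^2}{\delta}+\frac{\chi^2|y|}{\ell}+\frac{\delta}{\ell^2}\Big).
$$
Young's inequality and Lemma 1 give
$$
\nu\int|\nabla y||A|\le\frac J4+\frac{C\nu}{\delta^2}\int_{S_\ell\cap\{|\varphi|<2\delta\}}|y|^4+C\kappa^2X_\ell\le\frac J4+C\kappa X_\ell .
$$
Hence $\nu(\nabla y,\nabla w)\ge\frac34J-C\kappa X_\ell$. Lemma 1 also gives $\nu\|A\|_2^2\le C\kappa X_\ell+C\kappa^4|S_\ell|/\ell$, so that
$$
\nu|(\nabla v,\nabla w)|\le\frac J4+2\nu\int_{S_\ell}|\nabla v|^2+C\kappa X_\ell+C\kappa^4\frac{|S_\ell|}{\ell}.
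$$

*Convective term.* Let $\omega=\Delta\varphi$. We use $y\cdot\nabla y=\frac12\nabla|y|^2+\omega y^\perp$ and $y\cdot\nabla\varphi=0$ to get
$$
(y\cdot\nabla y,w)=\int\omega\,y\cdot\nabla\big(\eta G(\varphi)\big)=\int\omega\,G(\varphi)\,y\cdot\nabla\eta .
$$
Its modulus is at most $C(\delta/\ell)\int_{S_\ell}|y||\nabla y|\le C\kappa X_\ell$.

*Remaining terms.* Since $b\ge0$, we have $(by,w)\ge-C\kappa\int_{S_\ell}b|y|$. Finally, by Lemma 1,
$$
|(h,w)|\le\ell\int_{S_\ell}|h|^2+\frac1\ell\|w\|_2^2\le\ell\int_{S_\ell}|h|^2+C\kappa X_\ell+C\kappa^2\frac{|S_\ell|}{\ell}.
$$
Adding these estimates gives (7). □

### 2.2 A logarithmic gain and a Liouville theorem

For a bounded velocity, the energy estimate only says that $\kappa X_\ell$ is bounded. It cannot, however, be of order one at every scale $\ell$. We exploit this through the elementary inequality
$$
\int_{2\nu}^{L/2}\sqrt{\frac\nu\ell}\;\mathbf 1_{\{d<2\ell\}}\,\frac{d\ell}{\ell}\le C\sqrt{\frac{\nu}{d+\nu}}\;\mathbf 1_{\{d<L\}}.\tag{8}
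$$
In the domain case we set
$$
B(y):=\nu\int_{\Omega_\nu\cap\{|\varphi|\le\nu\}}|\nabla y|^2 .
$$

**Proposition 1.** *Let $16\nu\le L\le\ell_0$ and $\Lambda=\log(L/\nu)$. If $y\in\mathbf V$ satisfies (6) for all $w\in\mathbf V$, then*
$$
B(y)\le\frac C\Lambda\bigg[\sqrt\nu\|\nabla y\|_2\Big(\Lambda+\int_{\Omega_L}\frac{|y|^4}{d+\nu}\Big)^{1/2}+L\|h\|_2^2+\int_\Omega b|y|+1\bigg]+C\nu\|\nabla v\|_2^2 .\tag{9}
$$

*Proof.* For every $\ell\in(2\nu,L/2)$, the left-hand side of (7) is at least $B(y)$. We integrate (7) over this interval against $d\ell/\ell$, whose total mass lies between $\Lambda/2$ and $\Lambda$. By (8) and the Cauchy–Schwarz inequality,
$$
\int_{2\nu}^{L/2}\kappa X_\ell\,\frac{d\ell}\ell\le C\sqrt\nu\int_{\Omega_L}\frac{(1+|y|^2)|\nabla y|}{\sqrt{d+\nu}}\le C\sqrt\nu\|\nabla y\|_2\Big(\int_{\Omega_L}\frac{1+|y|^4}{d+\nu}\Big)^{1/2},
$$
and $\int_{\Omega_L}(d+\nu)^{-1}\le C\Lambda$. For the other terms we use $|S_\ell|\le C\ell$ and $\int_{2\nu}^\infty(\kappa+\kappa^2)\,d\ell/\ell\le C$. □

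The same computation has a rigid counterpart in the half-plane. Let $\mathcal X:=L^4_{\rm loc}(\mathbb R\times[0,\infty))^2$ and $P_K:=(0,1)\times(0,K)$. A random element of $\mathcal X$ is called *stationary* if its law is invariant under translations in $x_1$.

**Proposition 2.** *Let $Y$ be a stationary random field. Assume that, almost surely, $Y$ is as in the half-plane case and solves (6) for all $\ell$, with $\nu=1$ and $b=0$, $h=v=0$. If*
$$
D:=\mathbb E\int_{P_\infty}|\nabla Y|^2<\infty\qquad\text{and}\qquad\liminf_{K\to\infty}\frac1{\log^2K}\,\mathbb E\int_{P_K}\frac{|Y|^4}{1+x_2}=0,
$$
*then $Y=0$ almost surely.*

*Proof.* The stream function $\varphi=-\int_0^{x_2}Y_1$ is jointly stationary with $Y$. The function
$$
I(\ell):=\mathbb E\int_{P_{\ell/2}\cap\{|\varphi|\le\sqrt\ell\}}|\nabla Y|^2
$$
is nondecreasing and tends to $D$ as $\ell\to\infty$. We take the expectation of (7) and divide by $\ell$. By stationarity,
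$$
I(\ell)\le\frac C{\sqrt\ell}\,\mathbb E\int_{P_{2\ell}}(1+|Y|^2)|\nabla Y|+\frac C\ell .
$$
Fix $\ell_1\ge2$ and integrate over $(\ell_1,K/2)$ against $d\ell/\ell$. Using (8) as before, we obtain
$$
I(\ell_1)\log\frac K{2\ell_1}\le C\sqrt D\Big(\log(1+K)+\mathbb E\int_{P_K}\frac{|Y|^4}{1+x_2}\Big)^{1/2}+C .
$$
Dividing by $\log K$ and taking the lower limit gives $I(\ell_1)=0$. Hence $D=0$, and $Y=0$ by the boundary condition. □

### 2.3 Additional comments

1) Integrating between streamlines to remove the convective term goes back to Prandtl and Batchelor [3]. Cutoffs that are constant along the streamlines of a known approximate flow are used, for instance, in [9]. Here the streamlines are those of the unknown solution, and nothing is assumed about their shape.

2) The width $\delta=\sqrt{\nu\ell}$ is the flux carried by a Prandtl layer of length $\ell$ and unit speed. It balances the viscous work across the band $\{|\varphi|<\delta\}$ with the energy convected along it. A logarithmic loss also appears in the steady planar flows designed in [19] to transport a scalar from wall to wall.

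## 3 Application to the backward Euler scheme

Throughout this section, $16\nu\le\delta t\le\ell_0$. We allow an additional term $\beta(y^{n+1})y^{n+1}$ on the left-hand side of (2), where
$$
\beta\equiv0\qquad\text{or}\qquad\beta(y)=\nu^{-1}\big(|y|^2-R^2\big)_+,\quad R\ge R_0.\tag{10}
$$
The constant $R_0\ge1$ depends only on $\Omega,T,u_0,F$ and is fixed in the proof of Lemma 4. The second choice is the taming of Röckner and Zhang [16]; it leaves the equation unchanged wherever $|y|\le R$. Since $\beta\ge0$ and $\mathbf V$ embeds compactly in $L^4$, the Galerkin method provides a solution of each tamed step as well.

We also allow inexact solves. For $y^0=u_0$ and arbitrary $y^1,\dots,y^N\in\mathbf V$, the corrector $v^{n+1}\in\mathbf V$ is defined, as in [13], by
$$
\alpha(v^{n+1},w)+\nu(\nabla v^{n+1},\nabla w)+\alpha(y^{n+1}-y^n,w)+\nu(\nabla y^{n+1},\nabla w)
$$
$$
+\big(y^{n+1}\cdot\nabla y^{n+1}+\beta(y^{n+1})y^{n+1},w\big)=(f^n,w)\qquad\forall w\in\mathbf V.\tag{11}
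$$
The sum of the least-squares functionals is
$$
\mathcal E:=\frac12\sum_{n=1}^{N}\big(\alpha\|v^n\|_2^2+\nu\|\nabla v^n\|_2^2\big).
$$
It vanishes exactly for the solutions of the scheme. We set $y(t)=y^{n+1}$ and $v(t)=v^{n+1}$ on $(t_n,t_{n+1}]$. Since $\alpha\ge1$,
$$
\int_0^T\big(\|\alpha v\|_2^2+\nu\|\nabla v\|_2^2\big)\le2\mathcal E .\tag{12}
$$
At each time, $y$ solves (6) with $b=\beta(y)$ and $h=f^n-\alpha v-\alpha(y^{n+1}-y^n)$. We measure the error by
$$
\mathrm{Err}:=\max_{0\le n\le N}\|y^n-U(t_n)\|_2^2+\nu\int_0^T\|\nabla y\|_2^2 .
$$

### 3.1 An error estimate for $\delta t\gg\nu$

**Lemma 3.** *If $\mathcal E\le1$, then*
$$
\max_n\|y^n\|_2^2+\int_0^T\Big(\nu\|\nabla y\|_2^2+\int_\Omega\beta(y)|y|^2+\delta t\,\|h\|_2^2\Big)\le C .
$$

*Proof.* We take $w=2\delta t\,y^{n+1}$ in (11) and sum over $n<j$:
$$
\|y^j\|_2^2+\sum_{n<j}\|y^{n+1}-y^n\|_2^2+2\int_0^{t_j}\Big(\nu\|\nabla y\|_2^2+\int_\Omega\beta(y)|y|^2\Big)
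$$
$$
=\|u_0\|_2^2+2\int_0^{t_j}\big((F-\alpha v,y)-\nu(\nabla v,\nabla y)\big).\tag{13}
$$
By (12) and Young's inequality, the left-hand side is bounded uniformly in $j$. The bound on $\sum_n\|y^{n+1}-y^n\|_2^2$ and (12) give the one on $h$. □

The next lemma is a discrete version of Kato's argument [11]. Taking a layer thinner than $\nu$ lets us measure the velocity in $L^1$.

**Lemma 4.** *If $\mathcal E\le1$, then for all $\varepsilon\in(0,1]$,*
$$
\mathrm{Err}\le C\Big(\delta t^2+\sqrt\nu+\varepsilon+\sqrt{\mathcal E/\varepsilon}+\frac1{\varepsilon^2\nu}\int_0^T\!\!\int_{\Omega_{\varepsilon\nu}}|y|\Big).\tag{14}
$$

*Proof.* Let $\Phi$ be the stream function of $U$ in $\Omega_{\ell_0}$ that vanishes on $\Gamma$. Let $\xi$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. With $a:=\varepsilon\nu$, we set
$$
z:=\nabla^\perp\big(\xi(d/a)\Phi\big),\qquad Z:=U-z .
$$
Then $Z(t)\in\mathcal V$ and $z$ vanishes outside $\Omega_a$. Since $|\Phi|+|\Phi_t|\le Cd$,
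$$
|z|+|z_t|\le C,\qquad|\nabla z|\le Ca^{-1},\qquad|\Delta z|\le Ca^{-2}.
$$
We choose $R_0\ge1$ such that $|Z|\le R_0$ for all $a\le\ell_0$.

Let $e^n:=y^n-Z(t_n)$. Below, $y,v,e,U,Z,z$ are taken at time $t_{n+1}$. We take $w=e$ in (11) and subtract the Euler equation, averaged over $(t_n,t_{n+1})$ and tested with $e$. By skew-symmetry of the convective term,
$$
(y\cdot\nabla y-U\cdot\nabla U,e)=\big((e-z)\cdot\nabla U,e\big)-(y\cdot\nabla z,y)-(y\cdot\nabla U,z).
$$
We obtain
$$
\alpha(e^{n+1}-e^n,e)+\nu\|\nabla y\|_2^2+(\beta(y)y,e)=-\nu(y,\Delta Z)+(y\cdot\nabla z,y)-\nu(\nabla v,\nabla e)
$$
$$
-\big((e-z)\cdot\nabla U,e\big)+(y\cdot\nabla U,z)+(q^n-\alpha v,e).\tag{15}
$$
Here $q^n$ gathers the consistency error of $U$ and the difference quotient of $z$, so that $\|q^n\|_2\le C(\delta t+\sqrt a)$.

The term $(\beta(y)y,y-Z)$ is nonnegative, because $\beta(y)=0$ unless $|y|>R\ge|Z|$. Using (5), Lemma 3 and $\nu\|\nabla Z\|_2^2\le C/\varepsilon$, we have
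$$
\nu|(y,\Delta Z)|\le C\nu+\frac{C}{\varepsilon^2\nu}\int_{\Omega_a}|y|,\qquad|(y\cdot\nabla z,y)|\le\frac Ca\int_{\Omega_a}|y|^2\le C\varepsilon\nu\|\nabla y\|_2^2,
$$
$$
\nu|(\nabla v,\nabla e)|\le\sqrt\nu\|\nabla v\|_2\big(\sqrt\nu\|\nabla y\|_2+C\varepsilon^{-1/2}\big).
$$
The last three terms of (15) are bounded by $C(\|e\|_2^2+\delta t^2+\sqrt\nu+\|\alpha v\|_2^2)$.

Moreover $2(e^{n+1}-e^n,e^{n+1})\ge\|e^{n+1}\|_2^2-\|e^n\|_2^2$, $e^0=z(0)$ and $\|z\|_2^2\le C\nu$. If $\delta t$ is below a constant depending only on the data, the discrete Gronwall lemma, (12) and Lemma 3 give (14). Otherwise (14) follows from Lemma 3 alone. □

Combining this lemma with Proposition 1 gives our main estimate.

**Theorem 1.** *Let $16\nu\le\delta t\le\ell_0$ and let $\beta$ be as in (10). Let $y^1,\dots,y^N\in\mathbf V$ satisfy $\mathcal E\le1$, and let $\Lambda,\mathcal M$ be given by (3). Then*
$$
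\mathrm{Err}\le C\bigg(\delta t^2+\Big(\frac{1+\mathcal M}{\Lambda}\Big)^{1/6}+\mathcal E^{1/3}\bigg),
$$
*where $C$ depends only on $\Omega,T,u_0,F$. In particular, solutions of (2) converge to $U$, and their viscous dissipation vanishes, whenever $\delta t\to0$, $\delta t/\nu\to\infty$ and $\mathcal M=o(\Lambda)$.*

*Proof.* Let $\sigma:=((1+\mathcal M)/\Lambda)^{1/2}$. We apply (9) with $L=\delta t$ and integrate in time. Since $R\ge1$, we have $b|y|\le\beta(y)|y|^2$. The Cauchy–Schwarz inequality, Lemma 3 and (12) then give
$$
\int_0^TB(y)\le\frac C\Lambda\Big(\sqrt{\Lambda(1+\mathcal M)}+1\Big)+C\mathcal E\le C(\sigma+\mathcal E).\tag{16}
$$
Let $a=\varepsilon\nu$. We split $\Omega_a$ according to whether $|\varphi|\le\nu$ or not. Applying (5) twice gives $\|\varphi\|_{L^2(\Omega_a)}\le Ca^2\|\nabla y\|_2$, so that
$$
\int_{\Omega_a}|\nabla y|\le\Big(\frac{|\Omega_a|}{\nu}B(y)\Big)^{1/2}+\frac1\nu\int_{\Omega_a}|\varphi||\nabla y|\le C\sqrt{\varepsilon B(y)}+C\varepsilon^2\nu\|\nabla y\|_2^2 .
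$$
By (5) in $L^1$, (16) and Lemma 3,
$$
\frac1{\varepsilon^2\nu}\int_0^T\!\!\int_{\Omega_a}|y|\le\frac C\varepsilon\int_0^T\!\!\int_{\Omega_a}|\nabla y|\le C\sqrt{\frac{\sigma+\mathcal E}{\varepsilon}}+C\varepsilon .
$$
If $\sigma+\mathcal E\le1$, we take $\varepsilon=(\sigma+\mathcal E)^{1/3}$ in (14) and note that $\sqrt\nu\le e^{-\Lambda/2}\le C\sigma^{1/3}$. Otherwise the estimate follows from Lemma 3. □

For the tamed scheme, the energy estimate itself controls $\mathcal M$.

**Theorem 2.** *Let $16\nu\le\delta t\le\ell_0$, $R\ge R_0$ and $\beta(y)=\nu^{-1}(|y|^2-R^2)_+$. Every solution of the tamed scheme satisfies*
$$
\mathrm{Err}\le C\,\delta t^2+C\Big(\frac{R^4}{\log(\delta t/\nu)}\Big)^{1/6},
$$
*where $C$ depends only on $\Omega,T,u_0,F$.*

*Proof.* We have $|y|^4\le R^4+2\nu\beta(y)|y|^2$. Hence, by Lemma 3,
$$
\Lambda\mathcal M\le CR^4\Lambda+2\int_0^T\!\!\int_\Omega\beta(y)|y|^2\le CR^4\Lambda,
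$$
and Theorem 1 applies with $\mathcal E=0$. □

### 3.2 A necessary and sufficient condition

A bound on $\mathcal M$ can be spoiled by very large velocities on very small sets. We now show that such sets play no role. Consider sequences $\nu_k\to0$ and $y_k\in L^2(0,T;\mathbf V)$; we drop the index $k$ from $\nu$. For $K>1$ we define
$$
m(K):=\sup_{A>0}\ \limsup_{k\to\infty}\int_0^T\!\!\int_{\Omega_{K\nu}}\frac{\min(|y_k|,A)^4}{d+\nu},
$$
and we consider the condition
$$
\liminf_{K\to\infty}\frac{m(K)}{\log^2K}=0.\tag{17}
$$
It holds in particular if there is a constant $M$ such that, for every $K$,
$$
\big|\{(t,x)\in(0,T)\times\Omega_{K\nu}:\ |y_k|>M\}\big|=o(\nu),\tag{18}
$$
since then $m(K)\le CM^4\log(1+K)$.

**Definition 1.** The sequence $(y_k)$ is *steady at the Kato scale* if $\nu\int_0^T\|\nabla y_k\|_2^2$ is bounded and there are integrable fields $r_0,r_1,r_2$, depending on $k$, with the following two properties. First, for almost every $t$ and all $w\in\mathcal V$,
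$$
\int_\Omega\big(\nu y_k\cdot\Delta w+y_k\otimes y_k:\nabla w\big)=\int_\Omega\big(\nu^{-1}r_0\cdot w+r_1:\nabla w+\nu r_2\cdot\Delta w\big).\tag{19}
$$
Second, $r:=|r_0|+|r_1|+|r_2|$ satisfies $\nu^{-1}\int_0^T\int_{\Omega_{K\nu}}r\to0$ for every $K$.

**Proposition 3.** *If $(y_k)$ is steady at the Kato scale and satisfies (17), then*
$$
\frac1\nu\int_0^T\!\!\int_{\Omega_\nu}|y_k|\to0 .
$$

*Proof.* The assumptions pass to subsequences, so it suffices to find one subsequence along which the conclusion holds. We blow up around a random point of the wall, in the spirit of the Young measures on patterns of [1].

*Step 1: rescaling.* We parametrize each component of $\Gamma$ periodically by arclength, $s\mapsto\gamma(s)$. The orientation is chosen so that the tangent $\mathbf t$ and the inner normal $\mathbf n$ form a direct frame. Let $(t,s)$ be uniformly distributed in $(0,T)\times\Gamma$, and set
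$$
\Xi_s(x):=\gamma(s+\nu x_1)+\nu x_2\,\mathbf n(s+\nu x_1).
$$
For $x_2<\ell_0/\nu$, let $Y_k(x)$ be the pair of components of $y_k(t,\Xi_s(x))$ in the frame $(\mathbf t,\mathbf n)(s+\nu x_1)$. For larger $x_2$, let $Y_k=0$. Then $Y_k$ is a stationary random element of $\mathcal X$. By Fubini's theorem, for $g\ge0$ and $K\nu\le\ell_0$,
$$
\frac1{C\nu}\int_0^T\!\!\int_{\Omega_{K\nu}}g\le\mathbb E\int_{P_K}g(t,\Xi_s(x))\,dx\le\frac C\nu\int_0^T\!\!\int_{\Omega_{K\nu}}g.\tag{20}
$$

*Step 2: compactness.* Since $|\nabla Y_k|\le C\nu(|\nabla y_k|+|y_k|)\circ\Xi_s$, (20) and Poincaré's inequality give
$$
\mathbb E\int_{P_K}|\nabla Y_k|^2\le C\nu\int_0^T\|\nabla y_k\|_2^2\le C_1\qquad\text{for }K\nu\le\ell_0,\tag{21}
$$
with $C_1$ independent of $k$ and $K$. Moreover $Y_k$ vanishes on $\{x_2=0\}$. By Rellich's theorem, the laws of the $Y_k$ are tight in the Polish space $\mathcal X$. A subsequence therefore converges in law to a stationary field $Y$.

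The Dirichlet integral on a box $S_K$, set equal to $+\infty$ unless the field is in $H^1(S_K)$ with zero trace on the wall, is lower semicontinuous on $\mathcal X$. Hence $Y$ is almost surely in $H^1(S_K)$ for all $K$ and vanishes on the wall, and $\mathbb E\int_{P_\infty}|\nabla Y|^2\le C_1$.

The functional $\int_{P_K}\min(|Y|,A)^4(1+x_2)^{-1}$ is bounded and continuous on $\mathcal X$. We use (20), let $k\to\infty$ and then $A\to\infty$, and obtain
$$
\mathbb E\int_{P_K}\frac{|Y|^4}{1+x_2}\le C\,m(K).\tag{22}
$$

*Step 3: the limit equation.* For $\zeta\in C_c^\infty(\{x_2>0\})$, the functional
$$
J_\zeta(Y):=\int\big(Y\cdot\Delta\nabla^\perp\zeta+Y\otimes Y:\nabla\nabla^\perp\zeta\big)
$$
is continuous on $\mathcal X$. On bounded sets, $\nu^{-1}(\Xi_s-\gamma(s))$ differs from a rotation by $O(\nu)$ in $C^3$, uniformly in $s$. We take $w=\nu\nabla^\perp(\zeta\circ\Xi_s^{-1})\in\mathcal V$ in (19), change variables and divide by $\nu$. This gives
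$$
|J_\zeta(Y_k)|\le C_\zeta\int_{\operatorname{supp}\zeta}\Big(\nu|Y_k|+\nu|Y_k|^2+r(t,\Xi_s(x))\Big)dx .
$$
By (5), (20) and (21), the expectation of the right-hand side goes to zero. Thus $J_\zeta(Y)=0$ almost surely. In the same way, $(y_k,\nabla(\zeta\circ\Xi_s^{-1}))=0$ gives $\int Y\cdot\nabla\zeta=0$ almost surely.

Using a countable dense family of functions $\zeta$, we conclude that $Y$ is almost surely divergence free and solves (6) with $\nu=1$, $b=0$ and $h=v=0$.

*Step 4: conclusion.* By (17), (22) and Proposition 2, $Y=0$. Hence $\int_{P_1}|Y_k|\to0$ in probability. These random variables have bounded second moments, by (5) and (21), so their expectations go to zero. We conclude with (20). □

**Theorem 3.** *Let $\beta\equiv0$. Consider a sequence of discrete solutions $y_k$, exact or not, with $\delta t\to0$, $\delta t/\nu\to\infty$ and $\mathcal E\to0$. The following properties are equivalent:*

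1. *$\max_n\|y_k^n-U(t_n)\|_2\to0$;*
2. *$\nu\int_0^T\|\nabla y_k\|_2^2\to0$;*
3. *(18) holds for some $M$ and every $K$;*
4. *(17) holds.*

*Proof.* Assume 1. We use (13) with $j=N$, together with (12) and Lemma 3. The energy identity of $U$ gives
$$
\limsup_{k\to\infty}2\nu\int_0^T\|\nabla y_k\|_2^2\le\|u_0\|_2^2+2\int_0^T(F,U)-\|U(T)\|_2^2=0,
$$
which is 2. By (5),
$$
\frac1\nu\int_0^T\!\!\int_{\Omega_{K\nu}}|y_k|^2\le CK^2\nu\int_0^T\|\nabla y_k\|_2^2,\tag{23}
$$
so 2 implies (18) for every $M>0$. We have seen that 3 implies 4.

Assume 4. By (6), the identity (19) holds with $r_0=-\nu h$, $r_1=\nu\nabla v$ and $r_2=0$. Since $|\Omega_{K\nu}|\le CK\nu$, Lemma 3 and (12) give
$$
\frac1\nu\int_0^T\!\!\int_{\Omega_{K\nu}}r\le C\sqrt K\Big(\sqrt{\nu/\delta t}+\sqrt{\mathcal E}\Big)\to0 .
$$
The sequence is therefore steady at the Kato scale. Proposition 3 and Lemma 4 give $\limsup\mathrm{Err}\le C\varepsilon$ for every $\varepsilon\in(0,1]$, which proves 1. □

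**Remark 1.** In the regime of Theorem 3 there is no intermediate behavior. Either the velocity tends to zero in mean square in every layer $\Omega_{K\nu}$ and the scheme converges, or $m(K)\ge c\log^2K$ for some $c>0$ and all large $K$. In the second case, every prescribed speed is exceeded on a non-vanishing fraction of some layer $(0,T)\times\Omega_{K\nu}$.

## 4 Application to the Navier–Stokes system

In Sect. 3.2 the time discretization served only to make the flow steady at the Kato scale. For (1), this property becomes one half of a criterion.

**Theorem 4.** *Let $u_k$ be the Leray solutions of (1) with $\nu=\nu_k\to0$. Then $u_k\to U$ in $L^\infty(0,T;L^2(\Omega)^2)$ if and only if $(u_k)$ satisfies (17) and, for every $K$,*
$$
\sup_{0<\tau\le\nu}\ \frac1\nu\int_0^{T-\tau}\!\!\int_{\Omega_{K\nu}}|u_k(t+\tau)-u_k(t)|^2\,dx\,dt\to0 .\tag{24}
$$
*In particular, if the velocities are uniformly bounded near $\Gamma$, convergence is equivalent to (24). It then holds as soon as $\nu\int_0^T\int_{\Omega_{K\nu}}|\partial_tu_k|^2\to0$ for every $K$.*

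*Proof.* If $u_k\to U$, the energy identities of $u_k$ and $U$ show that $\nu\int_0^T\|\nabla u_k\|_2^2\to0$. Then (23) gives both $m\equiv0$ and (24).

Conversely, assume (17) and (24), and write $u=u_k$. The dissipation is bounded by the energy identity. For $t<T/2$, let a bar denote the average over $(t,t+\nu)$. Averaging the weak form of (1) gives (19) with
$$
r_0=u(t+\nu)-u(t)-\nu\overline F,\qquad r_1=u\otimes u-\overline{u\otimes u},\qquad r_2=u-\overline u .
$$
For $t>T/2$ we average over $(t-\nu,t)$ instead. By the Cauchy–Schwarz inequality, (23) and (24), we have $\nu^{-1}\int_0^T\int_{\Omega_{K\nu}}r\to0$. Hence $(u_k)$ is steady at the Kato scale, and Proposition 3 gives $\nu^{-1}\int_0^T\int_{\Omega_\nu}|u_k|\to0$.

In two dimensions $u_t\in L^2(0,T;\mathbf V')$, so (1) may be tested with $e=u-Z$. This gives (15) with $\frac12\frac d{dt}\|e\|_2^2$ as its first term, $\beta=0$, $v=0$ and $z_t$ in place of $q^n$. The estimates in the proof of Lemma 4 and Gronwall's lemma then yield
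$$
\sup_{t\le T}\|u-U\|_2^2\le C\Big(\sqrt\nu+\varepsilon+\frac1{\varepsilon^2\nu}\int_0^T\!\!\int_{\Omega_\nu}|u|\Big).
$$
We let $k\to\infty$ and then $\varepsilon\to0$.

Finally, the quantity in (24) is at most $\nu\int_0^T\int_{\Omega_{K\nu}}|\partial_tu_k|^2$. □

## 5 Conclusions and perspectives

For bounded planar flows with smooth data, a failure of the no-slip inviscid limit requires oscillations on the time scale $\nu$ within a distance of order $\nu$ from the wall. An implicit step with $\delta t\gg\nu$ cannot carry such oscillations. Bounded solutions of the scheme therefore converge to the Euler flow, whichever solution is selected at each step and although all spatial scales are present. Consequently, a family of solutions of (2) with bounded velocities, $\delta t\to0$ and $\delta t/\nu\to\infty$ cannot display anomalous dissipation, whether or not (1) does. The rate obtained is only logarithmic, so this is an asymptotic statement.

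We have not removed the moment condition for the untamed scheme. By the proof of Proposition 3, it would suffice to establish Proposition 2 under the sole assumption $D<\infty$, and we do not know whether this is true. We also do not prove that the restriction $\delta t\gg\nu$ is necessary. Finally, the argument relies on the stream function and on the wall being at rest, so three-dimensional flows and driven cavities are not covered.
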